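# Stability of the Proximal Mapping Without Second-Order Conditions

Claude

*Autonomous unpublished manuscript*

The proximal mapping of $f_u=f(\cdot,u)$ is known to be Lipschitz continuous in the prox-center, the parameter $u$ and a large prox-parameter when $f$ is parametrically prox-regular and satisfies a constraint qualification together with coderivative conditions. In this paper we keep only the constraint qualification. We work locally, in finite dimensions, with any prox-parameter above the threshold of prox-boundedness. We show that Lipschitz stability is then equivalent to a first-order property: for almost every frozen value of the parameters, the proximal point and its multiplier are Lipschitz in the prox-center, with a common constant.

We then ask what remains when this property fails. If $f$ is semialgebraic, then at *every* parameter value the Lipschitz estimate with constant $K$ holds at all prox-centers outside a set of measure $O(1/K)$. Moreover, the proximal mapping is Lipschitz in the parameters for the $L^1$ norm over prox-centers. If $f$ is a semialgebraic function composed with a $\mathcal C^k$ mapping, under the usual qualification for composites, the $L^1$ estimate holds with exponent $1-1/k$. The rates $1/K$ and $1-1/k$ are optimal, even among lower-$\mathcal C^2$ functions.

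*Keywords:* Proximal mapping, Moreau envelope, full stability, tilt stability, multipliers, prox-regular, semialgebraic, sensitivity analysis

*Mathematics Subject Classification:* Primary 49J53, 90C31; Secondary 14P10

## 1. Introduction

Let $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$ and $f_u=f(\cdot,u)$. We study the *Moreau envelope* and the *proximal mapping* of $f_u$ as functions of the triple $w=(z,u,r)$:

$$e(w)=e_rf_u(z)=\inf_x\Big\{f(x,u)+\frac r2|x-z|^2\Big\}, \tag{1}$$

$$P(w)=P_rf_u(z)=\operatorname*{argmin}_x\Big\{f(x,u)+\frac r2|x-z|^2\Big\}. \tag{2}$$

Here $z$ is the *prox-center* and $r$ is the *prox-parameter*. The question is when $P$ is single-valued near a point $w_0=(z_0,u_0,r_0)$ with

$$|P(w)-P(w')|\le K|w-w'|. \tag{3}$$

For a fixed convex function, Lipschitz continuity in $z$ goes back to Moreau [13]. Poliquin and Rockafellar [15] extended it to prox-regular functions. Dependence on $u$ was treated by Hare and Poliquin [8, Thm. 4.6], using the theory of full stability in [9]. They obtain an estimate equivalent to (3), for $z_0=x_0$ and large $r_0$, when $f$ is prox-bounded and continuously prox-regular at $x_0$ for the subgradient $0$, with compatible parameterization. They assume in addition the constraint qualification

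$$(0,y)\in\partial^\infty f(x_0,u_0)\ \Rightarrow\ y=0, \tag{4}$$

the coderivative condition

$$(0,u')\in D^*(\partial_xf)(x_0,u_0|0)(0)\ \Rightarrow\ u'=0, \tag{5}$$

a lower bound on the same coderivative, and a continuous selection of $\partial_xf(x_0,\cdot)$.

Later work has kept prox-regularity. Mordukhovich and Nghia [11], and Mordukhovich, Nghia and Pham [12], work in Hilbert space. They obtain Hölder stability of order $1/2$ in $u$ without (5), and Lipschitz stability under a condition that reduces to (5) in finite dimensions. Benko and Rockafellar [2] characterize the stability of primal-dual pairs. In [3] they dispense with subdifferential continuity. Assuming prox-regularity in $(x,u)$ jointly, they characterize full stability through strong variational sufficiency and a bound on graphical derivatives of the solution mapping in $u$.

Our goal is to remove all of the second-order hypotheses. We assume only that $f$ is proper, lsc and prox-bounded, that $r_0$ exceeds the threshold of prox-boundedness, and that (4) holds at each point of the nonempty set $P(w_0)$. Section 2 collects the consequences of these assumptions.

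In Section 3 we characterize (3). Theorem 3.2 shows that (3) holds if and only if, for almost every fixed $(u,r)$, the proximal point and its multiplier are Lipschitz in $z$, with a common constant. The criterion involves only first-order subgradients and never compares two values of $u$. Since it is necessary, it holds in every case covered by [8, Thm. 4.6]. The idea behind it is the symmetry of mixed derivatives, familiar for smooth problems from Samuelson's reciprocity relations [17].

In Section 4 we show that much of (3) survives when the criterion fails, provided $f$ has some structure. For semialgebraic $f$, Theorem 4.5 gives (3) for every $(u,r)$ and every $w'$ near the reference point, as long as $z$ avoids a set of measure $O(1/K)$ that depends on $(u,r)$. It also gives Lipschitz stability in $L^1(dz)$. For qualified composites of a semialgebraic function with a $\mathcal C^k$ mapping, it gives Hölder stability of order $1-1/k$ in $L^1(dz)$. Examples show that these rates cannot be improved, and that the exceptional sets cannot be avoided.

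Three earlier lines of work are close to Section 4. Drusvyatskiy, Ioffe and Lewis [7] show that semialgebraic problems behave well under almost all perturbations, whereas we allow a prescribed, possibly degenerate, value of $u$. Our bound on the exceptional set is a quantitative form of Verdier's regularity condition [18], [10], in the spirit of Lipschitz stratifications [14], although we give a direct proof. Finally, Chazal, Cohen-Steiner and Mérigot [5] proved $L^1$ stability of order $1/2$ for projections onto arbitrary compact sets. We pass from $1/2$ to $1-1/k$ by Yomdin's method of semialgebraic approximation [19]. To our knowledge, Theorems 3.2 and 4.5 are new.

## 2. The Constraint Qualification and the Moreau Envelope

Our notation is that of [16]. The regular, limiting and horizon subdifferentials are $\hat\partial$, $\partial$ and $\partial^\infty$. We write $\pi=(u,r)$, so that $w=(z,\pi)$. A *box* is a product of bounded open intervals. The letter $C$ denotes constants that may change from line to line.

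**Assumption (A).** The function $f$ is proper, lsc and prox-bounded with threshold $r_{pb}$. The point $w_0=(z_0,u_0,r_0)$ has $r_0>r_{pb}$ and $f_{u_0}\not\equiv\infty$, and

$$(0,y)\in\partial^\infty f(x,u_0)\ \Rightarrow\ y=0\qquad\text{for every }x\in P(w_0).$$

The set $P(w_0)$ need not be a singleton. The facts in the next proposition are standard.

**Proposition 2.1 (Parametric envelope).** *Under (A) there exist $L>0$ and a box $W=O\times\Pi$ containing $w_0$, on which $r$ is bounded away from $0$, such that the following hold.*

(a) *$e$ is $L$-Lipschitz on $W$, and $P$ is nonempty-valued, bounded and outer semicontinuous on $W$.*

(b) *If $w\in W$, $x\in P(w)$ and $v=r(z-x)$, then*
$$e(z+h,\pi)\le e(z,\pi)+\langle v,h\rangle+\frac r2|h|^2\quad\text{for all }h. \tag{6}$$
*In particular, $P(w)=\{z-\nabla_ze(w)/r\}$ whenever $e(\cdot,\pi)$ is differentiable at $z$.*

(c) *If in addition $e$ is differentiable at $w$, then $\nabla e(w)=(v,y,\frac12|x-z|^2)$ with $(v,y)\in\hat\partial f(x,u)$.*

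(d) *For each $\pi\in\Pi$, the mapping $P(\cdot,\pi)$ is single-valued almost everywhere and has bounded variation on $O$, with a bound independent of $\pi$.*

**Proof.** Let $H(x,w)=f(x,u)+\frac r2|x-z|^2$. As $r_0>r_{pb}$, this function is level-bounded in $x$, uniformly for $w$ near $w_0$ [16, Ex. 1.24]. The quadratic term is smooth, so $\partial^\infty H(x,w_0)$ consists of the vectors $(v,0,y,0)$ with $(v,y)\in\partial^\infty f(x,u_0)$.

By [16, Thm. 10.13], each $\eta\in\partial^\infty e(w_0)$ satisfies $(0,\eta)\in\partial^\infty H(x,w_0)$ for some $x\in P(w_0)$. Hence $\eta=0$, and $e$ is Lipschitz near $w_0$ [16, Thm. 9.13]. The rest of (a) follows from [16, Thm. 1.17].

For (b), use $x$ as a competitor at the prox-center $z+h$.

For (c), we have $H(x',w')\ge e(w')$ with equality at $(x,w)$, so $(0,\nabla e(w))\in\hat\partial H(x,w)$. Now subtract the gradient of the quadratic term.

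For (d), note that
$$c(z)=\tfrac12|z|^2-e(z,\pi)/r=\sup_x\big\{\langle x,z\rangle-\tfrac12|x|^2-f(x,u)/r\big\}$$
is convex, and that $P(\cdot,\pi)=\nabla c$ almost everywhere by (b). Each entry of the distributional Hessian of $c$ is dominated by the nonnegative measure $\Delta c$. Shrink $O$, and take a smooth cutoff $\chi\ge0$ equal to $1$ on $O$ and supported where (a) holds. Then $\Delta c(O)\le-\int\langle\nabla\chi,\nabla c\rangle\le C$. □

These properties persist when $W$ is replaced by a smaller box.

## 3. From Tilt-Stability to Full Stability

Moving the prox-center amounts to tilting $f_u$ [8, Lem. 2.2]. In this section we show that tilts alone decide whether (3) holds, provided that the multiplier is followed along with the proximal point.

**Lemma 3.1 (Reciprocity).** *Let $\varphi$ be Lipschitz on a box $O\times\Pi$. Suppose that for almost every $\pi\in\Pi$,*
$$|\nabla\varphi(z,\pi)-\nabla\varphi(z',\pi)|\le\kappa|z-z'|$$
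*whenever $\varphi$ is differentiable at both $(z,\pi)$ and $(z',\pi)$. Then $\nabla_z\varphi$ exists everywhere and is $\kappa$-Lipschitz in $(z,\pi)$.*

**Proof.** Let $\varphi_\delta$ be a mollification of $\varphi$, defined on a slightly smaller box. Fix $(z,\pi)$ and $(z',\pi)$ in that box. By Rademacher's theorem, the hypothesis applies to almost every common small translate of these two points. Averaging over the translates gives
$$|\nabla\varphi_\delta(z,\pi)-\nabla\varphi_\delta(z',\pi)|\le\kappa|z-z'|.$$

Thus the Jacobian of $\nabla\varphi_\delta$ with respect to $z$ has norm at most $\kappa$. Its transpose is the Jacobian of $\nabla_z\varphi_\delta$ with respect to $(z,\pi)$. The mappings $\nabla_z\varphi_\delta$ are therefore $\kappa$-Lipschitz, and they are uniformly bounded. Along some sequence $\delta\to0$ they converge locally uniformly, and the limit is $\nabla_z\varphi$. □

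**Theorem 3.2.** *Under (A) the following are equivalent.*

(a) *$P$ is single-valued and Lipschitz continuous near $w_0$.*

(b) *There exist $\kappa>0$ and a box $O\times\Pi$ containing $w_0$ such that, for almost every $(u,r)\in\Pi$,*
$$|x_1-x_2|+|y_1-y_2|\le\kappa|z_1-z_2| \tag{7}$$
*whenever $z_j\in O$, $x_j\in P_rf_u(z_j)$ and $(r(z_j-x_j),y_j)\in\hat\partial f(x_j,u)$ for $j=1,2$.*

**Proof.** We may take the box small enough for Proposition 2.1 to apply.

Assume (b). By Proposition 2.1(c), at a point of differentiability we have $\nabla e=(r(z-x),y,\frac12|x-z|^2)$, with $x$ and $y$ as in (b). Since $x$, $z$ and $r$ are bounded, (7) shows that $e$ satisfies the hypothesis of Lemma 3.1. So $\nabla_ze$ exists everywhere and is Lipschitz. Proposition 2.1(b) now gives (a).

Assume (a), on a box $O\times\Pi$. The bound on $|x_1-x_2|$ is immediate. For each $\pi$, the gradient of the Lipschitz function $e(\cdot,\pi)$ agrees almost everywhere with the continuous mapping $r(z-P(z,\pi))$. Hence $\nabla_ze=r(z-P)$ everywhere, and this mapping has a Lipschitz constant $\kappa'$ on the box. Integrating along a segment, we find that for $z,z'\in O$,

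$$u'\mapsto e(z',u',r)-e(z,u',r)\quad\text{is Lipschitz with constant }\kappa'|z'-z|. \tag{8}$$

Let $z_j,x_j,y_j$ be as in (b), and put $v_j=r(z_j-x_j)$. For $u'$ near $u$, the point $x'=P(z_j,u',r)$ satisfies $|x'-x_j|=O(|u'-u|)$. Therefore
$$f(x',u')\ge f(x_j,u)+\langle v_j,x'-x_j\rangle+\langle y_j,u'-u\rangle+o(|u'-u|).$$
Add the inequality $\frac r2|x'-z_j|^2\ge\frac r2|x_j-z_j|^2-\langle v_j,x'-x_j\rangle$. The result says that $y_j$ is a regular subgradient of $e(z_j,\cdot,r)$ at $u$.

For almost every $\pi$, the function $e$ is differentiable at $(z,\pi)$ for a dense set of $z\in O$. For such $\pi$ and $z$, the vector $y_j-\nabla_ue(z,\pi)$ is a regular subgradient of the function in (8) with $z'=z_j$. Its norm is thus at most $\kappa'|z_j-z|$. It follows that
$$|y_1-y_2|\le\kappa'\big(|z_1-z|+|z_2-z|\big).$$
Letting $z\to z_1$ completes the proof. □

**Remark.** Condition (b) permits the multipliers to be nonunique at $u_0$ and discontinuous in $u$. This distinguishes it from the primal-dual stability of [2].

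The constraint qualification cannot be dropped. If $\gamma$ is the Cantor function and $f(x,u)=\gamma(u)x$, then (7) holds with $y_1=y_2=0$ for $u$ outside the Cantor set. Yet $P_rf_u(z)=z-\gamma(u)/r$ is not Lipschitz.

In the setting of [8], the criterion can be written in terms of $f$ alone. Suppose $v_0\in\partial_xf(x_0,u_0)$. Let $G_\delta$ be the set of $(x,u,v)$ such that $v\in\partial_xf(x,u)$,
$$\max\{|x-x_0|,|u-u_0|,|v-v_0|\}<\delta\quad\text{and}\quad f(x,u)<f(x_0,u_0)+\delta .$$
Following [9], $f$ is *prox-regular in $x$ at $x_0$ for $v_0$ with compatible parameterization by $u$ at $u_0$* if, for some $\rho,\varepsilon>0$,

$$f(x',u)\ge f(x,u)+\langle v,x'-x\rangle-\frac\rho2|x'-x|^2\quad\text{when }(x,u,v)\in G_\varepsilon,\ |x'-x_0|<\varepsilon. \tag{9}$$

**Corollary 3.3.** *Let $f$ be proper, lsc and prox-bounded, and let (4) and (9) hold. For every sufficiently large $r_0$, the mapping $P$ is single-valued and Lipschitz continuous near $(x_0+v_0/r_0,u_0,r_0)$ if and only if there exist $\kappa,\delta>0$ such that, for almost every $u$,*

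$$|y_1-y_2|\le\kappa\big(|x_1-x_2|+|v_1-v_2|\big) \tag{10}$$

*whenever $(x_j,u,v_j)\in G_\delta$ and $(v_j,y_j)\in\hat\partial f(x_j,u)$ for $j=1,2$.*

**Proof.** If $(x,u,v)\in G_{\varepsilon/2}$ and $|x'-x_0|\ge\varepsilon$, then $|x'-x|\ge\varepsilon/2$. Using prox-boundedness, we may therefore increase $\rho$ so that $\rho>r_{pb}$ and the inequality in (9) holds on $G_{\varepsilon/2}$ for all $x'$. Completing the square gives

$$P(x+v/r,u,r)=\{x\}\quad\text{for }(x,u,v)\in G_{\varepsilon/2}\text{ and }r>\rho. \tag{11}$$

Fix $r_0>\rho$ and let $w_0=(x_0+v_0/r_0,u_0,r_0)$. Then $P(w_0)=\{x_0\}$, so (A) holds.

Suppose $w\to w_0$ and $x\in P(w)$. Proposition 2.1(a) gives $x\to x_0$ and $f(x,u)=e(w)-\frac r2|x-z|^2\to f(x_0,u_0)$. Also $v=r(z-x)$ belongs to $\partial_xf(x,u)$ and tends to $v_0$. So $(x,u,v)$ eventually lies in any given $G_\delta$.

Adding two copies of (9), for two prox-centers and the same $(u,r)$, yields $(r-\rho)|x_1-x_2|\le r|z_1-z_2|$. Thus (10) implies (7).

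Conversely, assume (7) for almost every $(u,r)$ near $(u_0,r_0)$. For almost every $u$ near $u_0$, it then holds for some $r$ as close to $r_0$ as we please. By (11), for small $\delta$ we may apply it with $z_j=x_j+v_j/r$, and this gives (10). Theorem 3.2 finishes the proof. □

No coderivative, continuous selection or subdifferential continuity is needed here. For example, let $f$ be the indicator of $\{x=u\}$. Then $y=-v$, so (10) is evident. The selection required in [8] does not exist, since $\partial_xf(x_0,u)$ is empty for $u\ne x_0$.

## 4. Stability of the Proximal Mapping Without Second-Order Conditions

We now drop the criterion of Theorem 3.2. A function is *semialgebraic* if its epigraph is a finite union of sets described by finitely many polynomial equations and inequalities. Sets defined from semialgebraic data by first-order formulas are again semialgebraic. In particular, $e$ and $P$ are semialgebraic whenever $f$ is. We use three further facts.

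**Proposition 4.1** ([6, Sec. 4], [4, Prop. 2.6.1]).

(a) *Let $D\subset\mathbb R^l\times\mathbb R$ and $\phi:D\to\mathbb R^m$ be semialgebraic. There is an $N$ such that every section $\{\tau:(\lambda,\tau)\in D\}$ splits into at most $N$ points and open intervals, with each component of $\phi(\lambda,\cdot)$ being $\mathcal C^1$ and monotone on each interval.*

(b) *A semialgebraic set-valued mapping has a semialgebraic selection on its domain.*

(c) *A semialgebraic function $R:(0,\infty)\to\mathbb R$ is bounded by a power of $s$ as $s\to\infty$.*

We also use an elementary bound. Suppose a function $\phi$ on an interval is monotone on each of $N$ open subintervals, and these cover all but finitely many points. Then its essential variation satisfies

$$\operatorname{Var}\phi\le4N\|\phi\|_{L^\infty}. \tag{12}$$

It is convenient to work with $v=r(z-x)$ in place of $x\in P(w)$. On the box $W$ of Proposition 2.1 we have $x=z-v/r$, with $v$ bounded and $r$ bounded away from $0$. So there is a constant $C_0$ with

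$$|x-x'|\le C_0\big(|w-w'|+|v-v'|\big). \tag{13}$$

Three questions have to be settled:

i. How much can $v$ change on average when $f$ is semialgebraic?

ii. At how many prox-centers can it change quickly?

iii. How much of the answer to the first question survives for smooth data?

Lemmas 4.2, 4.3 and 4.4 deal with them in turn.

**Lemma 4.2.** *If (A) holds and $f$ is semialgebraic, then*
$$\int_O|\nabla_ze(z,\pi)-\nabla_ze(z,\pi')|\,dz\le C|\pi-\pi'|\quad\text{for all }\pi,\pi'\in\Pi.$$

**Proof.** The function $\phi=e(\cdot,\pi)-e(\cdot,\pi')$ is Lipschitz and bounded by $L|\pi-\pi'|$. Its restrictions to the segments of $O$ parallel to the $i$th axis form a semialgebraic family, indexed by the segment and by $(\pi,\pi')$. Proposition 4.1(a) and (12) give $\int|\partial_i\phi|\le4NL|\pi-\pi'|$ on each segment. Integrate over the segments and sum over $i$. □

**Lemma 4.3.** *Suppose (A) holds and $f$ is semialgebraic. For $K>0$, $\pi\in\Pi$ and $1\le i\le n$, let $E_i(K,\pi)$ be the set of $z\in O$ with the following property: for $w=(z,\pi)$, there exist $x\in P(w)$, $w'=(z',u',r')\in W$ and $x'\in P(w')$ such that the vectors $v=r(z-x)$ and $v'=r'(z'-x')$ satisfy*

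$$|v_i'-v_i|>K|w'-w|. \tag{14}$$

*Then $\operatorname{meas}E_i(K,\pi)\le C/K$, with $C$ independent of $K$ and $\pi$.*

**Proof.** Put $\tau=z_i$, and let $\lambda$ collect $K$, $\pi$ and the other coordinates of $z$. Let $S_\lambda\subset\mathbb R$ be the corresponding section of $E_i(K,\pi)$. By Proposition 4.1(b), we can choose $x$, $w'$ and $x'$ satisfying (14) as semialgebraic functions of $(\lambda,\tau)$, for $\tau\in S_\lambda$. Define
$$\Delta(\tau)=w'(\tau)-w(\tau),\qquad G(\tau)=e(w'(\tau))-e(w(\tau)).$$
Then $|G|\le L|\Delta|$.

Call an open interval in $S_\lambda$ *regular* if $e(w(\cdot))$, $G$, $|\Delta|$ and all components of $\Delta$ are $\mathcal C^1$ and monotone on it. By Proposition 4.1(a), $S_\lambda$ is a union of at most $N$ points and regular intervals, with $N$ independent of $\lambda$. By Fubini's theorem, it suffices to show that regular intervals have length at most $C/K$.

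*Step 1: a differential inequality.* Let $\tau$ lie in a regular interval. Dots denote derivatives in $\tau$, and $\mathbf e_i$ is the unit vector of the coordinate $z_i$. We have
$$w'(\tau+h)=w'(\tau)+h\mathbf e_i+\Delta(\tau+h)-\Delta(\tau).$$
The Lipschitz property of $e$ and (6) give, for small $h$ of either sign,
$$e(w'(\tau+h))\le e(w'(\tau))+h\,v_i'(\tau)+O(h^2)+L|\Delta(\tau+h)-\Delta(\tau)|.$$
Hence the derivative of $e(w'(\cdot))$ at $\tau$ differs from $v_i'(\tau)$ by at most $L|\dot\Delta(\tau)|$. By (6) again, the derivative of $e(w(\cdot))$ equals $v_i(\tau)$. Together with (14), this yields

$$K|\Delta|<|\dot G|+L|\dot\Delta|. \tag{15}$$

In particular, $\Delta$ has no zero in a regular interval. Otherwise the monotone function $|\Delta|$ would vanish on a subinterval, $G$ would vanish there too, and (15) would fail.

*Step 2: exponential growth.* Let $[a,b]$ lie in a regular interval, with $a<b$. Let $m$ and $M$ be the smaller and the larger of $|\Delta(a)|$ and $|\Delta(b)|$. Integrating (15) and using monotonicity, we get
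$$K(b-a)\,m\le|G(b)-G(a)|+L\sum_j|\Delta_j(b)-\Delta_j(a)|\le cM,$$
where $c=2L(n+d+2)$. So $|\Delta|$ changes by a factor of at least $2$ across any subinterval of length at least $2c/K$. Since $|\Delta|$ is monotone, these factors multiply:

$$M/m\ge2^{\lfloor K(b-a)/(2c)\rfloor}. \tag{16}$$

*Step 3: polynomial growth.* The triples $(\lambda,a,b)$ considered in Step 2 form a semialgebraic set, on which $M/m$ is a finite semialgebraic function. Suppose that $K(b-a)$ is unbounded on this set. By shrinking intervals, we see that it then takes every positive value. Consequently
$$R(s)=\inf\{M/m:\ K(b-a)=s\}$$
is a finite semialgebraic function on $(0,\infty)$. By (16), $R(s)\ge2^{\lfloor s/(2c)\rfloor}$, which contradicts Proposition 4.1(c). Thus $K(b-a)$ is bounded, as required. □

For the third question we consider composites $f(x,u)=g(F(x,u))$ under the usual qualification

$$\xi\in\partial^\infty g(F(x,u_0)),\quad\nabla_xF(x,u_0)^*\xi=0\ \Rightarrow\ \xi=0\qquad\text{for every }x\in P(w_0). \tag{17}$$

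By the chain rule [16, Thm. 10.6], this implies the constraint qualification in (A). For nonlinear programs it is the Mangasarian–Fromovitz condition, and for conic programs it is Robinson's condition.

**Lemma 4.4.** *Suppose (A) and (17) hold for $f=g\circ F$, where $g:\mathbb R^m\to\overline{\mathbb R}$ is proper, lsc and semialgebraic, and $F$ is $\mathcal C^k$ with $k\ge2$. After shrinking $W$, we have*
$$\int_O|\nabla_ze(z,\pi)-\nabla_ze(z,\pi')|\,dz\le C|\pi-\pi'|^{1-1/k}\quad\text{for all }\pi,\pi'\in\Pi.$$

**Proof.** *Step 1: an enlarged family.* Let $B$ be a closed ball whose interior contains $P(W)$. For $b\in\mathbb R^m$ define
$$\tilde e(w,b)=\inf_{x\in B}\Big\{g(F(x,u)+b)+\frac r2|x-z|^2\Big\}.$$
Then $\tilde e(w,0)=e(w)$ on $W$.

Near $(w_0,0)$, this is the envelope of the function $g(F(x,u)+b)$ restricted to $x\in B$ and to a compact neighborhood of $(u_0,0)$. That function is lsc and bounded below. At $(x,u_0,0)$ with $x\in P(w_0)$, its horizon subgradients have the form $(\nabla_xF^*\xi,\nabla_uF^*\xi,\xi)$ with $\xi\in\partial^\infty g(F(x,u_0))$ [16, Thm. 10.6]. By (17), it satisfies (A) with parameter $(u,b)$.

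After shrinking $W$ and increasing $L$, we may therefore assume that $\tilde e$ is $L$-Lipschitz on $W\times\{|b|<\beta\}$ for some $\beta>0$.

*Step 2: local semialgebraic models.* For $\bar x\in B$ and $\pi=(u,r)\in\Pi$, let $T$ be the Taylor polynomial of $F(\cdot,u)$ at $\bar x$ of degree $k-1$. There is an $M$, independent of $\bar x$ and $\pi$, with $|F(x,u)-T(x)|\le M|x-\bar x|^k$ on $B$. Fix $s_0\in(0,1]$ with $2Ms_0^k<\beta$. For $0<s\le s_0$ put
$$\theta(z)=\inf\Big\{g(T(x)+b)+\frac r2|x-z|^2:\ x\in B,\ |x-\bar x|\le s,\ |b|\le Ms^k\Big\}.$$

For admissible $(x,b)$ we have $T(x)+b=F(x,u)+\tilde b$ with $|\tilde b|\le2Ms^k$. Step 1 then gives $\theta\ge e(\cdot,\pi)-2LMs^k$ on $O$.

If $P(z,\pi)$ contains a point $x$ with $|x-\bar x|\le s$, then $(x,F(x,u)-T(x))$ is admissible, so $\theta(z)\le e(z,\pi)$. For such $z$, therefore,

$$|\theta(z)-e(z,\pi)|\le2LMs^k, \tag{18}$$

and $\theta$ is then finite throughout $O$.

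All the functions $\theta$ belong to one semialgebraic family, indexed by $\bar x$, $s$, $r$ and the coefficients of $T$. By Proposition 4.1(a), there is an $N$ such that any sum of at most four finite functions $\pm\theta$ has at most $N$ monotone pieces on any segment in $O$.

*Step 3: one segment.* Shrink $\Pi$ so that its diameter is at most $s_0^k$. Fix $\pi\ne\pi'$, and let
$$\epsilon=|\pi-\pi'|,\qquad\phi=e(\cdot,\pi)-e(\cdot,\pi'),\qquad q=\big(P(\cdot,\pi),P(\cdot,\pi')\big).$$

Consider the maximal segments $I$ of $O$ parallel to the $i$th axis. We use Proposition 2.1(d) and the slicing theorem for functions of bounded variation [1, Sec. 3.11]. On almost every $I$, the mapping $q$ is single-valued almost everywhere and has finite essential variation $V(I)$. Moreover, the integral of $V(I)$ over the segments is bounded independently of $\pi$ and $\pi'$.

Fix such an $I$, write $V=V(I)$, and take the right-continuous representative of $q$ on $I$. Start at the left end, and cut $I$ at the infimum of the later points at which $q$ is more than $s$ away from its current initial value. Repeat from the cut. Each cut uses up at least $s$ of the variation. We obtain at most $1+V/s$ intervals, on each of which $q$ stays within distance $s$ of a point $(\bar x,\bar x')\in B\times B$.

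On each interval let $\Theta_s=\theta-\theta'$, where $\theta$ is the model for $(\bar x,\pi,s)$ and $\theta'$ is the model for $(\bar x',\pi',s)$. By (18),
$$\|\Theta_s-\phi\|_{L^\infty(I)}\le4LMs^k .$$

Both $\Theta_s$ and $\Theta_{s/2}-\Theta_s$ have at most $3N(1+V)/s$ monotone pieces. Since $|\phi|\le L\epsilon$, inequality (12) gives
$$\operatorname{Var}\Theta_s\le C(1+V)\frac{\epsilon+s^k}{s},\qquad\operatorname{Var}(\Theta_{s/2}-\Theta_s)\le C(1+V)s^{k-1}.$$

Sum the second estimate over the scales $s,s/2,s/4,\dots$. The functions $\Theta_{s/2^j}$ converge to $\phi$ in $L^\infty(I)$, and variation is lower semicontinuous. Hence
$$\int_I|\partial_i\phi|\le C(1+V)\Big(\frac\epsilon s+s^{k-1}\Big).$$
Take $s=\epsilon^{1/k}\le s_0$, integrate over the segments, and sum over $i$. □

We can now give the stability theorem.

**Theorem 4.5.** *Let Assumption (A) hold.*

(a) *Suppose $f$ is semialgebraic. There exist $C>0$ and a box $W=O\times\Pi$ containing $w_0$ with the following property. For every $K>0$ and every $(u,r)\in\Pi$, there is a set $E\subset O$ with $\operatorname{meas}E\le C/K$ such that, for all $z\in O\setminus E$, the set $P_rf_u(z)$ is a singleton and*

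$$|P_rf_u(z)-x'|\le K|(z-z',u-u',r-r')| \tag{19}$$

*for all $(z',u',r')\in W$ and all $x'\in P_{r'}f_{u'}(z')$. Moreover, for all $(u,r),(u',r')\in\Pi$,*

$$\int_O|P_rf_u(z)-P_{r'}f_{u'}(z)|\,dz\le C|(u-u',r-r')|. \tag{20}$$

(b) *Suppose $f=g\circ F$, where $g$ is proper, lsc and semialgebraic, $F$ is $\mathcal C^k$ with $k\ge2$, and (17) holds. There exist $C>0$ and a box $O\times\Pi$ containing $w_0$ such that, for all $(u,r),(u',r')\in\Pi$,*

$$\int_O|P_rf_u(z)-P_{r'}f_{u'}(z)|\,dz\le C|(u-u',r-r')|^{1-1/k}. \tag{21}$$

**Proof.** For $K'>0$ let $E=\bigcup_iE_i(K',\pi)$. Lemma 4.3 gives $\operatorname{meas}E\le C/K'$. If $z\notin E$, then (14) fails for all $i$, $x$, $w'$ and $x'$. By (13),
$$|x-x'|\le C_0(1+\sqrt n\,K')|w-w'|.$$
Taking $w'=w$ shows that $P(w)$ is a singleton.

For $K\ge2C_0$, the choice $K'=K/(2C_0\sqrt n)$ gives (19). For $K<2C_0$, take $E=O$ and enlarge $C$.

For each $\pi$ we have $v=\nabla_ze(z,\pi)$ for almost every $z$, by Proposition 2.1(b). So (20) follows from (13) and Lemma 4.2. In the same way, (21) follows from (13) and Lemma 4.4. □

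**Note.** Part (a) uses only Proposition 4.1 and closure under first-order definitions. It therefore holds for $f$ definable in any polynomially bounded o-minimal structure [6]. Adding the indicator of a large closed box to $f$ does not change $P$ near $w_0$. Hence (a) also covers $f=g\circ F$ satisfying (A), with $g$ semialgebraic and $F$ real analytic.

Call $P$ *calm* at $w$ if $P(w)$ is a singleton and there is a $K$ such that $|P(w)-x'|\le K|w-w'|$ for all $w'$ near $w$ and all $x'\in P(w')$.

**Corollary 4.6.** *If (A) holds and $f$ is semialgebraic, then for every $(u,r)\in\Pi$ the prox-centers $z\in O$ for which $P$ is not calm at $(z,u,r)$ form a semialgebraic set of dimension at most $n-1$.*

**Proof.** The set is semialgebraic. By Theorem 4.5(a), its measure is at most $C/K$ for every $K$, so it is null. □

We finish with two examples showing that Theorem 4.5 is sharp. In both, $f$ is a maximum of two $\mathcal C^2$ functions. It therefore satisfies (4) and is continuously prox-regular with compatible parameterization. We take $z_0=0$, $u_0=0$ and any $r=r_0>0$.

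**Example 4.7 (The rate $1/K$).** Let $f(x,u)=\max\{(x-u_1)^2,u_2\}$ on $\mathbb R\times\mathbb R^2$. This function is convex and semialgebraic. For $u=(u_1,0)$ and $u'=(u_1,(z-u_1)^2)$, with $z\ne u_1$, we have
$$P_rf_u(z)=z-\frac{2(z-u_1)}{r+2},\qquad P_rf_{u'}(z)=z.$$
Therefore
$$\frac{|P_rf_u(z)-P_rf_{u'}(z)|}{|u-u'|}=\frac2{(r+2)|z-u_1|}.$$

For small $u_1$ and large $K$, the set $E$ must contain every $z$ with $0<|z-u_1|<2/((r+2)K)$. So (3) fails near $w_0$, and $C/K$ cannot be replaced by $o(1/K)$. Letting $u_1$ vary shows that $E$ cannot be chosen independently of $u$.

**Example 4.8 (The exponent $1-1/k$).** Fix $k\ge2$ and $\gamma>0$, and let $\beta=k(\gamma+1)+1$. Put
$$\psi(x)=x^\beta\sin^2(x^{-\gamma})\ \text{ for }x>0,\qquad\psi(x)=0\ \text{ for }x\le0.$$
The derivatives of $\psi$ of order at most $k$ are $O(x)$ as $x\downarrow0$, so $\psi$ is $\mathcal C^k$. The function $f(x,u)=\max\{\psi(x),u\}$ satisfies the hypotheses of Theorem 4.5(b), and $f_0=\psi$.

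In this example $\pi$ has its usual numerical meaning. Let $a_j=(j\pi)^{-1/\gamma}$ and $b_j=((j+\frac12)\pi)^{-1/\gamma}$. Then $e_rf_0(a_j)=0$.

On the interval where $(j+\frac14)\pi\le x^{-\gamma}\le(j+\frac34)\pi$, we have $\psi\ge a_{j+1}^\beta/2$. The distance from $b_j$ to the complement of this interval is at least a positive multiple of $j^{-(\gamma+1)/\gamma}$. As $\beta>2(\gamma+1)$, it follows that $e_rf_0(b_j)\ge a_{j+1}^\beta/2$ for large $j$.

Now take $u=a_J^\beta$ with $J$ large. Each $z\in[0,a_J]$ minimizes $f_u$, so $P_rf_u(z)=z$. Hence, for some $c>0$,
$$\int_0^{a_J}|P_rf_u(z)-P_rf_0(z)|\,dz=\frac1r\int_0^{a_J}|(e_rf_0)'(z)|\,dz\ge\frac1{2r}\sum_{j\ge J}a_{j+1}^\beta\ge c\,u^{1-\gamma/\beta}.$$

As $\gamma\to\infty$, the exponent $1-\gamma/\beta$ decreases to $1-1/k$. No larger exponent can therefore replace $1-1/k$ in (21).

The example also shows that the conclusion surrounding (19) fails for data of finite smoothness. Together with the boundedness of $P$, it would bound the last integral by $Cu\log(1/u)$.

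## References

[1] L. Ambrosio, N. Fusco, D. Pallara: Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, Oxford (2000).

[2] M. Benko, R. T. Rockafellar: Primal-dual stability in local optimality, arXiv:2401.00601.

[3] M. Benko, R. T. Rockafellar: Variational sufficiency and solution stability in optimization, arXiv:2602.18796 (2026).

[4] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[5] F. Chazal, D. Cohen-Steiner, Q. Mérigot: Boundary measures for geometric inference, Found. Comput. Math. 10 (2010) 221–240.

[6] L. van den Dries, C. Miller: Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[7] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513–534.

[8] W. L. Hare, R. A. Poliquin: Prox-regularity and stability of the proximal mapping, J. Convex Analysis 14 (2007) 589–606.

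[9] A. B. Levy, R. A. Poliquin, R. T. Rockafellar: Stability of locally optimal solutions, SIAM J. Optim. 10 (2000) 580–604.

[10] T. L. Loi: Verdier and strict Thom stratifications in o-minimal structures, Illinois J. Math. 42 (1998) 347–356.

[11] B. S. Mordukhovich, T. T. A. Nghia: Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control, SIAM J. Optim. 24 (2014) 1344–1381.

[12] B. S. Mordukhovich, T. T. A. Nghia, D. T. Pham: Full stability of general parametric variational systems, Set-Valued Var. Anal. 26 (2018) 911–946.

[13] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. Fr. 93 (1965) 273–299.

[14] A. Parusiński: Lipschitz stratification of subanalytic sets, Ann. Sci. Éc. Norm. Supér. 27 (1994) 661–696.

[15] R. A. Poliquin, R. T. Rockafellar: Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

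[16] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[17] P. A. Samuelson: Foundations of Economic Analysis, Harvard University Press, Cambridge (1947).

[18] J.-L. Verdier: Stratifications de Whitney et théorème de Bertini–Sard, Invent. Math. 36 (1976) 295–312.

[19] Y. Yomdin, G. Comte: Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, Berlin (2004).
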